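\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem*{problem}{Decision Problem}
\newenvironment{again}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\G}{\mathbb{G}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\pun}{\mathsf{pun}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\dft}{\mathsf{def}}
\newcommand{\decoy}{\mathsf{decoy}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\msg}[1]{\texttt{#1}}

\title{Pricing Strategies in Concurrent Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium analysis represents strategies by finite-state transducers, written either as explicit tables or as sequential circuits. The two representations have the same Nash equilibria. We ask whether they still give the same outcomes when all agents pay a common, vanishing price for the size of their strategies. Our setting is that of deterministic concurrent systems with reachability goals, pure strategies and visible actions. We call a set of winners \emph{limit-realizable} if it is achieved by profiles against which every profitable deviation exceeds the largest strategy of the profile by an arbitrarily large factor. For circuits, these are exactly the winning sets of Nash equilibria. The same holds for tables when there are two agents. For tables with three or more agents, each able to broadcast payoff-irrelevant messages from a large enough fixed alphabet, they are exactly the winning sets of approximate equilibria with a \emph{trusted mediator} who gives private random recommendations. This is a strictly larger class in general. The simulation of the mediator needs no randomness, private channel or hardness assumption. We also show that deciding whether a mediator can achieve a given winning set is PTIME-complete for explicit systems and EXPTIME-complete for circuit-based systems.
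\end{abstract}

\section{Introduction}\label{sec:intro}

In a concurrent multi-agent system, several agents act at the same time on a shared state, each in pursuit of its own goal. Equilibrium analysis asks which outcomes of such a system are stable and how hard it is to find them~\cite{BBMU15}. To pose these questions as decision problems, one must fix how systems and strategies are written down.

Rajasekaran and Vardi~\cite{RV26} recently compared two ways of doing so. In the \emph{explicit} model, transition functions are tables, and in the \emph{circuit-based} model they are Boolean circuits. They showed that deciding whether some Nash equilibrium has a given set of winners is PTIME-complete in the first model and EXPTIME-complete in the second. They argued in favor of circuits, partly because lower bounds for circuits survive padding with agents whose actions have no effect. Throughout this comparison, representation affects only complexity. Tables and circuits describe the same strategies, so they have the same equilibria.

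That last step assumes that a deviating agent may use a machine of any size at no cost. Suppose instead that every agent pays the same small price for each row of its table, or for each gate and state variable of its circuit. \emph{As the price tends to zero, do the two representations still lead to the same outcomes?} We show that they need not, and we identify both limits when the agents can talk in public.

The question can be stated without prices. The \emph{margin} of a strategy profile is the size of the smallest profitable deviation divided by the size of the largest strategy in the profile. Nash equilibria are the profiles of infinite margin. A set $W$ of agents is \emph{limit-realizable} if there are profiles of arbitrarily large margin in which exactly the agents in $W$ win. Observation~\ref{obs:price} shows that this is equivalent to the existence of approximate equilibria with vanishing error and vanishing expenditure. As in~\cite{RV26}, systems are deterministic, goals are reachability goals, strategies are pure, and actions are visible. We prove the following.
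\begin{enumerate}
\item With circuit-based transducers, $W$ is limit-realizable iff it is the winning set of a Nash equilibrium (Theorem~\ref{thm:circuit}).
\item With explicit transducers, the same holds for at most two agents. With three or more agents, who can broadcast payoff-irrelevant messages of length logarithmic in the number of joint actions, $W$ is limit-realizable iff a trusted mediator can achieve it in approximate equilibrium with arbitrarily small error (Theorem~\ref{thm:main}).
\item The latter condition is PTIME-complete for explicit systems and EXPTIME-complete for circuit-based systems (Theorem~\ref{thm:complexity}).
\end{enumerate}

The second item is our main result. A mediator tosses coins and speaks to each agent in private. Our transducers are deterministic, and all of their communication is public. The deviator knows every transducer in the profile, and its own machine may be larger than all of them together by any factor fixed in advance. It still cannot exploit them. The reason is that running two tables side by side multiplies their sizes, whereas running two circuits side by side adds them.

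Bounding the size of an automaton in a game goes back to Neyman~\cite{Ney85}, and charging for it goes back to Rubinstein~\cite{Rub86}. Halpern and Pass~\cite{HP08} develop a general theory of costly computation. We borrow from~\cite{Ney85,PY94} the idea of occupying an agent's memory with an otherwise pointless task. In formal methods, environments with bounded memory are studied in~\cite{KLVY11} and, for rational synthesis, in~\cite{FK26}. Mediators for multistage games are due to Forges~\cite{For86} and Myerson~\cite{Mye86}, and Solan and Vieille~\cite{SV02} study them in stochastic games. The standard ways of replacing a mediator by talk use randomization together with private channels~\cite{Bar92,GH23} or cryptographic assumptions~\cite{DHR00}.

The closest earlier work that we know is by Bavly and Neyman~\cite{BN14}. They show that in a repeated game, strong automata can publicly coordinate weak automata while concealing the correlation from an opponent of intermediate strength. We use their idea of a public instruction that a bounded opponent cannot decode. Peretz~\cite{Per13} studies concealment by mixed strategies of bounded recall. Our result differs in three respects. The opponent is an arbitrary automaton that is stronger than every participant, including the coordinator. The profile is pure, so nothing about it is unknown to the opponent. Finally, we obtain an exact characterization for games with a changing state, in which one successful deviation decides the outcome.

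Sections~\ref{sec:systems} and~\ref{sec:strategies} give the definitions. Section~\ref{sec:outcomes} determines the limit-realizable sets in each model, and Section~\ref{sec:complexity} treats complexity. These two sections explain the ideas and close with discussions. The full proofs are collected in Section~\ref{sec:proofs}.

\section{Systems and Their Talk Extensions}\label{sec:systems}

We use the systems of~\cite{RV26}.

\begin{defi}[Multi-Agent System]
A \emph{system} $\G$ consists of {\bf (1)} a finite set $V$ of states with an initial state $v_0$; {\bf (2)} a set $\Omega=\{0,\dots,k-1\}$ of agents; {\bf (3)} for each agent $i$, a finite set $A_i$ of at least two actions; {\bf (4)} for each agent $i$, a goal $G_i\subseteq V$; and {\bf (5)} a transition function $\tau:V\times D\to V$, where $D=\prod_i A_i$ is the set of \emph{decisions}.
\end{defi}

In an \emph{explicit} system, $\tau$ is a table with $|V||D|$ rows. Note that $|D|\ge 2^k$. In a \emph{circuit-based} system, states and actions are assignments to Boolean variables, and $\tau$ and the goals are circuits. Such a system can be unfolded into an explicit one in exponential time. The representation of the system matters only in Section~\ref{sec:complexity}. Elsewhere the system is fixed, and we vary the representation of the strategies.

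We write $d[j]$ for the action of Agent $j$ in $d$, and $d[j\leftarrow a]$ for the result of replacing it by $a$. A \emph{move} is a pair $(v,d)\in V\times D$. A \emph{play} is a sequence of moves $(v_t,d_t)_{t\ge0}$ that starts at $v_0$ and satisfies $v_{t+1}=\tau(v_t,d_t)$. Its \emph{winning set} consists of the agents whose goals it visits, and it is a \emph{$W$-play} if this set is $W$. Once $W$ is fixed, we call the agents outside $W$ \emph{losers}.

Agents communicate by means of actions that the system ignores.

\begin{defi}[Talk Extension]
A \emph{talk extension} $\G^+$ of $\G$ replaces each $A_i$ by $A_i\times B_i$, where $B_i$ is a nonempty finite set of \emph{messages}. States and goals are unchanged, and transitions ignore the messages. The extension is \emph{wide} if $|B_i|\ge 3|D|^2$ for every $i$, where $D$ is the decision set of $\G$.
\end{defi}

Messages are parts of actions, so every agent sees them. Taking each $B_i$ to be a singleton shows that $\G$ is a talk extension of itself.

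\section{Strategies, Margins and Mediators}\label{sec:strategies}

A \emph{strategy} for Agent $i$ is a function $D^*\to A_i$. A \emph{profile} $\pi=\langle\pi_0,\dots,\pi_{k-1}\rangle$ of strategies determines a unique play, its \emph{primary play}, and hence a winning set $W$. A \emph{profitable deviation} is a strategy for a loser $j$ that makes the play visit $G_j$ when it replaces $\pi_j$. If there is none, then $\pi$ is a \emph{$W$-Nash equilibrium} ($W$-NE).

\begin{defi}[Transducers]
An \emph{explicit transducer} for Agent $i$ has a finite set $S$ of states, an initial state, a transition table $S\times D\to S$ and an output table $S\to A_i$. Its \emph{size} is $|S|$, which is proportional to the number of rows. A \emph{circuit-based transducer} stores its state in Boolean variables and computes both functions by circuits of fan-in two, under a fixed binary encoding of actions. Its \emph{size} is one plus the number of its state variables and gates.
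\end{defi}

We write $|\rho|$ for the size of a transducer $\rho$ and put $\|\pi\|=\max_i|\pi_i|$.

\begin{defi}[Limit Realizability]
Fix one of the two kinds of transducer. The \emph{margin} of a profile $\pi$ of this kind is the least value of $|\rho|/\|\pi\|$ over all profitable deviations $\rho$ of the same kind, or $\infty$ if there is none. A set $W\subseteq\Omega$ is \emph{limit-realizable} by this kind of transducer if, for every $c$, some profile with winning set $W$ has margin greater than $c$.
\end{defi}

A profitable deviation reaches its goal after finitely many steps, so it can always be replaced by a transducer. Thus the margin is infinite exactly for Nash equilibria. To relate margins to prices, let the payoff of an agent at price $\varepsilon$ be $1$ if it wins and $0$ if it loses, minus $\varepsilon$ times the size of its transducer.

\begin{obs}\label{obs:price}
$W$ is limit-realizable iff for every $\delta\in(0,1)$ there are a price $\varepsilon>0$ and a profile with winning set $W$ in which each agent pays at most $\delta$ and no agent gains more than $\delta$ by changing its transducer.
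\end{obs}
\begin{proof}
If $\pi$ has margin greater than $1/\delta$, take $\varepsilon=\delta/\|\pi\|$. A profitable deviation then costs more than the goal is worth, and no deviation saves more than $\delta$. Conversely, the conditions give $\varepsilon\|\pi\|\le\delta$ and $1-\varepsilon|\rho|\le\delta$ for each profitable deviation $\rho$. Hence the margin is at least $(1-\delta)/\delta$.
\end{proof}

We compare limit realizability with the following standard notion~\cite{For86,Mye86}, in which strategies have no size and may randomize.

\begin{defi}[Mediated Realizability]
At each step, a \emph{mediator} draws a decision from a distribution that depends on its earlier draws and on the decisions played so far. It privately recommends to each agent that agent's component. An agent may choose its action on the basis of its own recommendations and the decisions played so far. The set $W$ is \emph{mediated-realizable} if for every $\delta>0$ there is a mediator such that {\bf (1)} when all agents obey, the winning set is $W$ with probability at least $1-\delta$, and {\bf (2)} no agent can raise its probability of winning by more than $\delta$ by deviating alone.
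\end{defi}

\begin{problem}[Mediated Realizability]\ \\
\textbf{Input:} A system $\G$ and a set $W\subseteq\Omega$.\\
\textbf{Output:} Whether $W$ is mediated-realizable in $\G$.
\end{problem}

\subsection{Tempting Moves}\label{sec:tempt}

Our analysis rests on the usual reachability game of one agent against all the others. For Agent $j$, let $Z_0=G_j$ and
\[
Z_{r+1}=Z_r\cup\{v:\ \forall d\in D\ \exists a\in A_j.\ \tau(v,d[j\leftarrow a])\in Z_r\}.
\]
Put $\Safe_j=V\setminus\bigcup_r Z_r$. A move $(v,d)$ \emph{tempts} Agent $j$ if $\tau(v,d[j\leftarrow a])\notin\Safe_j$ for some $a\in A_j$. The definition gives three facts.
\begin{description}
\item[(S1)] Each $v\in\Safe_j$ has a decision $\pun_j(v)$ such that $(v,\pun_j(v))$ does not tempt $j$. By playing these decisions, the other agents keep the play in $\Safe_j$, and so outside $G_j$. We call this \emph{punishing} $j$.
\item[(S2)] If $v\notin\Safe_j\cup G_j$, then every move at $v$ tempts $j$.
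\item[(S3)] Let $v\notin\Safe_j$. Against any deterministic behavior of the others, some word of fewer than $|V|$ actions of $j$ leads from $v$ to $G_j$. Against any randomized behavior, independent uniformly random actions of $j$ lead to $G_j$ with probability at least $|A_j|^{-|V|}$.
\end{description}
For (S3), note that from $Z_{r+1}\setminus Z_r$ some action of $j$ leads into $Z_r$, whatever the others play at that step.

\begin{defi}[Calm and Rehearsed Plays]
Step $t$ of a play is \emph{new for $j$} if there is no $t'<t$ with $v_{t'}=v_t$ and $d_{t'}[j]=d_t[j]$. A $W$-play is \emph{calm} if none of its steps tempts a loser. It is \emph{rehearsed} if no step that is new for a loser $j$ tempts $j$.
\end{defi}

In a rehearsed play a loser may be tempted, but only while repeating an action that it has already taken in the same state. The first part of the next lemma restates the characterization of Nash equilibria in~\cite[Section~6.1]{RV26}.

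\begin{lem}\label{lem:basic}
{\bf (1)} A system has a $W$-NE iff it has a calm $W$-play, and it then has a $W$-NE made of transducers. {\bf (2)} A rehearsed $W$-play stays in $\Safe_j$ for every loser $j$. {\bf (3)} A talk extension of $\G$ has a calm (respectively, rehearsed) $W$-play iff $\G$ has one.
\end{lem}

\begin{lem}\label{lem:mediator}
$W$ is mediated-realizable in $\G$ iff $\G$ has a rehearsed $W$-play.
\end{lem}

These lemmas are proved in Sections~\ref{pf:basic} and~\ref{pf:mediator}.

\section{The Outcomes of Priced Strategies}\label{sec:outcomes}

\subsection{The Explicit Model}

\subsubsection{Upper Bound}\label{sec:upper}

We first bound the family of limit-realizable sets from above, by constructing small deviations. One option for a deviator is to search the product of the other agents' transducers. This is the familiar best-response argument for automata~\cite{AR88}.

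\begin{lem}\label{lem:product}
If Agent $j$ has a profitable deviation from a profile $\pi$ of explicit transducers, then it has one with at most $|V|\prod_{i\ne j}|\pi_i|$ states.
\end{lem}

For $k\le2$, every finite margin is therefore at most $|V|$. With more agents the product is too large to bound the margin. A deviator can, however, always afford to run its own transducer while tracking the system. This lets it recognize the first time that it is told to play a given action in a given state.

\begin{lem}\label{lem:upper}
If a system has no rehearsed $W$-play, then every profile of explicit transducers with winning set $W$ has margin at most $2|V|$.
\end{lem}

Both lemmas are proved in Section~\ref{pf:small}.

\subsubsection{Lower Bound}\label{sec:lower}

With three agents and enough messages, Lemma~\ref{lem:upper} describes the only obstruction.

\begin{thm}\label{thm:lower}
Let $\G$ have $k\ge3$ agents and a rehearsed $W$-play, and let $\G^+$ be a wide talk extension. For every $c$ and all sufficiently large $s$, there is a profile of explicit transducers in $\G^+$ with winning set $W$ and at most $s$ states each, against which no profitable deviation has at most $cs$ states.
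\end{thm}

We outline the construction here and prove the theorem in Sections~\ref{pf:protocol} and~\ref{pf:correct}. One winner acts as the \emph{leader}, and the other agents are \emph{followers}. There are three ingredients.

The first is a clock. Every follower must send a tick exactly once every $p$ steps, and the followers check one another. Producing the ticks multiplies the number of states that a follower needs by about $p$. The leader only listens for them and avoids this factor. For large $p$, the leader can thus store a very long script, while a deviator of comparable size carries only a bounded amount of information from one tick to the next.

The second is a code. The leader broadcasts a number $n$ in unary, and follower $i$ reads its instructions from the residue of $n$ modulo a prime $q_i$. Each follower must report one bit that depends on its residue. A deviator that passes this test is counting modulo its own prime, and it has too few states to count modulo another follower's prime as well.

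The third is the script. Suppose that a deviator would act at a tempting step of some round. The code yields a simpler round in which the same deviator also breaks the protocol. By playing the simplest such rounds first, the leader exposes every dangerous small deviator at a harmless step. After that, it leads the agents to their goals.

Combining the two bounds gives our main result.

\begin{thm}\label{thm:main}
Let $\G^+$ be a talk extension of a system $\G$ with $k$ agents, and consider limit realizability in $\G^+$ by explicit transducers.
\begin{enumerate}
\item If $k\le2$, then $W$ is limit-realizable iff $\G$ has a $W$-NE.
\item If $W$ is limit-realizable, then $W$ is mediated-realizable in $\G$.
\item If $k\ge3$ and $\G^+$ is wide, then $W$ is limit-realizable iff $W$ is mediated-realizable in $\G$.
\end{enumerate}
\end{thm}
\begin{proof}
Part~1 follows from Lemmas~\ref{lem:product} and~\ref{lem:basic}. For Part~2, apply Lemma~\ref{lem:upper} to $\G^+$, and then Lemmas~\ref{lem:basic}(3) and~\ref{lem:mediator}. The remaining direction of Part~3 follows from Lemma~\ref{lem:mediator} and Theorem~\ref{thm:lower}.
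\end{proof}

Theorem~\ref{thm:lower} also applies to hard size bounds in the style of~\cite{Ney85}. Under its hypotheses, taking $c=1$ shows that for all large $s$, the game in which every agent is restricted to $s$ states has an \emph{exact} pure Nash equilibrium with winning set $W$.

\subsection{The Circuit-Based Model}\label{sec:circuit}

A circuit-based deviator can run copies of all $k$ transducers at a cost equal to the sum of their sizes. It then knows each decision before that decision is played, so it can take advantage of any tempting step.

\begin{thm}\label{thm:circuit}
Let $\G^+$ be any talk extension of $\G$. Then $W$ is limit-realizable in $\G^+$ by circuit-based transducers iff $\G$ has a $W$-NE.
\end{thm}

The proof is in Section~\ref{pf:small}.

\subsection{Discussion}\label{sec:discussion}

We first check that the two limits differ. The following system is a variant of the hide-or-run game~\cite{dAHK07}.

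\begin{exa}\label{exa:runners}
Agents $0$ and $1$ choose between \msg{wait} and \msg{run}, and Agent $2$ chooses between \msg{wait} and \msg{throw}. The states are $v_0$ and three sinks $\mathit{home}$, $\mathit{hit}$ and $\bot$. From $v_0$, the transitions are
\[
(\msg{wait},\msg{wait},\msg{wait})\mapsto v_0,\qquad
(\msg{run},\msg{run},\msg{wait})\mapsto \mathit{home},\qquad
(\msg{run},\msg{run},\msg{throw})\mapsto \mathit{hit},
\]
and every other decision leads to $\bot$. Let $G_0=G_1=\{\mathit{home}\}$, $G_2=\{\mathit{hit}\}$ and $W=\{0,1\}$. The only move into $\mathit{home}$ from $v_0$ tempts Agent $2$, so there is no $W$-NE. The play that waits once and then makes this move is rehearsed. In a wide talk extension, $W$ is therefore limit-realizable by explicit transducers and not by circuit-based ones.
\end{exa}

In this example, deterministic tables achieve an outcome that independent randomization with public talk cannot achieve against unrestricted deviators. At a public history ending in $v_0$, let the two runners run with probabilities $x$ and $y$. If $xy\le1/4$, then one of $x,y$ is at most $1/2$, so a lone runner is at least as likely as two runners. Suppose that $\mathit{home}$ is reached with probability at least $1-\delta$. Histories with $xy\le1/4$ contribute at most $\delta$ to this probability, so a history with $xy>1/4$ is reached with probability at least $1-2\delta$. By throwing at the first such history, Agent $2$ wins with probability at least $(1-2\delta)/4$.

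The second point concerns padding. Merge the two runners into one agent. In the resulting two-agent system, a win for the runner is mediated-realizable, but by Theorem~\ref{thm:main}(1) it is not limit-realizable in any talk extension. Now add a third agent with an empty goal and no influence on the transitions. If the message sets are large enough, the same outcome becomes limit-realizable by explicit transducers. So an agent that is useless in the sense of~\cite{RV26} can change the outcomes of priced tables. It cannot change those of priced circuits, because it does not affect the existence of calm plays.

This padded system also shows that talk cannot be dropped from Theorem~\ref{thm:main}(3). Without messages, the thrower can copy the runner's transducer and replace the output \msg{run} by \msg{throw}. Every profile in which the runner wins then has margin at most $1$.

These results add a semantic argument to the case made in~\cite{RV26}. A designer who uses Nash equilibrium as an idealization of very cheap computation is justified when all agents pay the same price for circuit size. When they pay for table size, the idealization can miss stable outcomes.

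\section{The Complexity of Mediated Realizability}\label{sec:complexity}

\subsection{Upper Bounds}\label{sec:alg}

If a step is not new for Agent $j$, then an earlier move with the same state and the same action of $j$ lies on a cycle of moves already played. This suggests a fixed-point computation. We view a move $(v,d)$ as an edge from $v$ to $\tau(v,d)$. Let $E_0=\emptyset$, and let $E_{r+1}$ consist of the moves $(v,d)$ such that
\begin{enumerate}
\item $v$ is not in the goal of any loser, and
\item for each loser $j$ tempted by $(v,d)$, some move $(v,d')$ with $d'[j]=d[j]$ lies on a cycle of $E_r$.
\end{enumerate}
These sets increase with $r$. Let $E$ be their union.

\begin{lem}\label{lem:fix}
A system has a rehearsed $W$-play iff it has a $W$-play all of whose moves belong to $E$.
\end{lem}

The proof is in Section~\ref{pf:fix}. The set $E$ is obtained by at most $|V||D|$ computations of strongly connected components. To find a $W$-play within $E$, we record in the state which winners have visited their goals, and we search for a reachable cycle on which this record is $W$. The graph has at most $|V|2^k\le|V||D|$ vertices. Hence the problem is in PTIME for explicit systems and, by unfolding, in EXPTIME for circuit-based systems.

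\subsection{Lower Bounds}

Call a system \emph{turn-based} if at each reachable state the action of a single agent determines the successor. In such a system every rehearsed $W$-play is calm. To see this, suppose that step $t$ tempts a loser $j$. If $j$ controls $v_t$, then the first visit to $v_t$ also tempts $j$, and that step is new for $j$. If another agent controls $v_t$, then $v_{t+1}\notin\Safe_j$, contrary to Lemma~\ref{lem:basic}(2).

Mediated realizability and the existence of a $W$-NE thus coincide for turn-based systems. Rajasekaran and Vardi~\cite[Sections~6.2 and~6.3]{RV26} prove that the existence of an $\emptyset$-NE is PTIME-hard for explicit systems and EXPTIME-hard for circuit-based systems. Both reductions produce turn-based systems with two agents, and adding a useless agent changes neither this property nor the answer. We obtain the following.

\begin{thm}\label{thm:complexity}
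Mediated realizability is PTIME-complete for explicit systems and EXPTIME-complete for circuit-based systems. Both lower bounds hold with three agents.
\end{thm}

\subsection{Discussion}

By Theorem~\ref{thm:main}, the same bounds apply to deciding, given $W$ and a system $\G$ with at least three agents, whether $W$ is limit-realizable by explicit transducers in the wide talk extensions of $\G$. The two choices of representation therefore have separate effects. The representation of the strategies determines the solution concept, and the representation of the system determines the complexity.

On turn-based systems, all the notions of realizability in this paper coincide. The separation in Section~\ref{sec:discussion} thus requires concurrency, and it cannot be seen in the turn-based systems that are commonly used for lower bounds.

\section{Details, Constructions, and Proofs}\label{sec:proofs}

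We now supply the proofs deferred above. Restated results keep their original numbers.

\subsection{Calm and Rehearsed Plays}\label{pf:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) If a step of the primary play tempts a loser $j$, then $j$ can leave $\Safe_j$ at that step and win by (S3). So the primary play of a $W$-NE is calm. Conversely, take a calm $W$-play and a prefix $v_0,\dots,v_{T-1}$ that contains all of its states. Then $v_T=v_{t}$ for some $t<T$, and repeating steps $t,\dots,T-1$ forever gives an ultimately periodic calm $W$-play. The agents follow this play, track the state, and punish the first loser who departs from it. This takes finitely many states. A departure by $j$ leads into $\Safe_j$, so by (S1) it is not profitable.

(2) Suppose that the play visits $v\notin\Safe_j$. Since $j$ loses, $v\notin G_j$. The first visit to $v$ is new for $j$ and tempts $j$ by (S2), which is a contradiction.

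(3) The sets $\Safe_j$ are the same in $\G$ and $\G^+$, and whether a move is tempting does not depend on its messages. If we erase the messages from a play, then any step that is new for $j$ afterwards was new for $j$ before. Erasing messages therefore preserves both properties. So does adding constant messages.
\end{proof}

\subsection{Decoys and the Mediator}\label{pf:mediator}

The following notation is used both for the mediator and for the transducers that replace it. Fix a rehearsed $W$-play $(v_t,d_t)_{t\ge0}$. Choose $T\ge1$ so that $U=\{v_0,\dots,v_{T-1}\}$ contains every state of the play. By Lemma~\ref{lem:basic}(2), $U\subseteq\Safe_j$ for every loser $j$. An \emph{index} is a number $x\in\{0,\dots,T-1\}$, and it stands for the move $(v_x,d_x)$. Put
\[
C(x)=\{y:\ 0\le y\le\min(x+1,T-1),\ v_y=v_{x+1}\}.
\]
Choosing the next index from $C(x)$ means either advancing by one or returning to an earlier visit to the current state. We use three facts.
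\begin{description}
\item[(R1)] An infinite sequence of indices with $x_0=0$ and $x_{t+1}\in C(x_t)$ describes a play that stays in $U$. If the sequence contains $T-1$, then it contains every index, since it never increases by more than one. It then describes a $W$-play.
\item[(R2)] For $u\in U$, let $\first(u)$ be the least index with state $u$, and let $\dft(u)=d_{\first(u)}$. We call $(u,\dft(u))$ the \emph{default move} at $u$. Step $\first(u)$ is new for every agent, so default moves tempt no loser. Moreover, $\first(v_{x+1})\in C(x)$ for every index $x$.
\item[(R3)] For a loser $j$ and an index $x$, let $\decoy_j(x)$ be the least $y$ with $v_y=v_x$ and $d_y[j]=d_x[j]$. This step is new for $j$, so it does not tempt $j$. Every set $C(x')$ that contains $x$ also contains $\decoy_j(x)$.
\end{description}

\begin{again}{Lemma~\ref{lem:mediator}}
$W$ is mediated-realizable in $\G$ iff $\G$ has a rehearsed $W$-play.
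\end{again}
\begin{proof}
($\leftarrow$) We use probabilities of different orders of magnitude, as in limit-sure strategies for concurrent games~\cite{dAHK07}. Fix $\eta\in(0,1)$. The mediator starts with index $0$. After index $x$, it draws $y\in C(x)$ with probability proportional to $\eta^y$. It always recommends the decision of the current index. Once a loser $j$ disobeys, it recommends punishing $j$ instead.

Under obedience, index $T-1$ is reached almost surely, because the indices form a finite Markov chain in which $T-1$ is reachable from everywhere. By (R1), the winning set is almost surely $W$. In particular, no winner can gain by deviating.

Now let a loser $j$ use any strategy. Consider a step before which $j$ has obeyed. Condition on all earlier indices, on $j$'s own random choices, and on $j$'s current recommendation. These data determine whether $j$ disobeys at this step. By (R3), the least index consistent with them does not tempt $j$. The other consistent indices have total conditional probability at most $\eta+\eta^2+\cdots=\eta/(1-\eta)$. Summing over the steps, the probability that $j$ first disobeys at a move that tempts it is at most $\eta/(1-\eta)$. In every other case the play stays in $\Safe_j$. It remains to take $\eta$ small.

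($\rightarrow$) Suppose that no $W$-play is rehearsed. Every $W$-play then has a \emph{witness} $(j,v,b,a)$: Agent $j$ is a loser, and at the first step with state $v$ in which $j$ plays $b$, playing $a$ instead would leave $\Safe_j$. Let $N\ge1$ bound the number of possible witnesses. Given a mediator with error $\delta<1$, some fixed tuple $(j,v,b,a)$ is a witness for the obedient play with probability at least $(1-\delta)/N$.

Let $j$ obey until it is first told to play $b$ at $v$, then play $a$, and then play uniformly at random. By (S3), it wins with probability at least $(1-\delta)|D|^{-|V|}/N$. Under obedience it wins with probability at most $\delta$. Hence $(1-\delta)|D|^{-|V|}/N\le2\delta$, which fails for small $\delta$.
\end{proof}

\subsection{Constructions of Small Deviations}\label{pf:small}

Here we prove the results of Sections~\ref{sec:upper} and~\ref{sec:circuit}.

\begin{proof}[Proof of Lemma~\ref{lem:product}]
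Let $S_i$ be the state set of $\pi_i$. An element of $V\times\prod_{i\ne j}S_i$ and an action of $j$ determine the next such element. A profitable deviation gives a path in this graph to an element whose first component is in $G_j$. A shortest such path has fewer edges than the graph has vertices. A chain of states that outputs the actions along this path is the required deviation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The primary play has a step $t$ that is new for a loser $j$ and tempts $j$. Choose $a$ with $\tau(v_t,d_t[j\leftarrow a])\notin\Safe_j$. The deviation runs $\pi_j$ and tracks the system state, using $|V||\pi_j|$ states. It imitates $\pi_j$ until the system state is $v_t$ and $\pi_j$ outputs $d_t[j]$. This first happens at step $t$. It then outputs $a$ and enters a chain of at most $|V|$ states, which outputs the word given by (S3). Its size is at most $|V||\pi_j|+|V|\le2|V|\|\pi\|$.
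\end{proof}

\begin{again}{Theorem~\ref{thm:circuit}}
Let $\G^+$ be any talk extension of $\G$. Then $W$ is limit-realizable in $\G^+$ by circuit-based transducers iff $\G$ has a $W$-NE.
\end{again}
\begin{proof}
If $\G$ has a $W$-NE, then by Lemma~\ref{lem:basic} the system $\G^+$ has one made of transducers. Written as circuits, they have infinite margin.

Otherwise, $\G^+$ has no calm $W$-play. Let $\pi$ be a circuit-based profile with winning set $W$, and let $(v,d)$ be the first move of its primary play that tempts some loser $j$. The deviation consists of a copy of each $\pi_i$, all reading the actual decisions, together with a controller. The controller tracks the system state and passes on the output of the copy of $\pi_j$. When the state is $v$ and the copies jointly output $d$, it instead plays an action that leaves $\Safe_j$, followed by the word given by (S3).

The controller sees only the decisions and the outputs of the copies. It is determined by $j$, $v$, $d$ and a word of at most $|V|$ actions. Its size is therefore bounded by a constant $K_0$ that depends only on $\G^+$. The deviation has size at most $k\|\pi\|+K_0$, so the margin is at most $k+K_0$.
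\end{proof}

\subsection{Construction of the Explicit Profile}\label{pf:protocol}

This subsection and the next prove the theorem of Section~\ref{sec:lower}.

\begin{again}{Theorem~\ref{thm:lower}}
Let $\G$ have $k\ge3$ agents and a rehearsed $W$-play, and let $\G^+$ be a wide talk extension. For every $c$ and all sufficiently large $s$, there is a profile of explicit transducers in $\G^+$ with winning set $W$ and at most $s$ states each, against which no profitable deviation has at most $cs$ states.
\end{again}

We keep the notation of Section~\ref{pf:mediator}. The words ``action'' and ``decision'' refer to $\G$, and we mention messages separately. If $W=\emptyset$, then the default moves form a calm $W$-play, and the theorem follows from Lemma~\ref{lem:basic}. So we may choose a leader in $W$. Let $F$ be the set of the other agents, the followers. Then $|F|\ge2$, and every loser is a follower.

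\paragraph{Parameters.}
We may assume that $c$ is a positive integer. Put $K=6\cdot2^k|V|$, and choose an integer $m$ with
\[
m\ge 4cK|V|+2\qquad\text{and}\qquad m\ge 2\max_i|A_i|^T .
\]
Put $M=4cK|V|m+1$, so that $M<m^2$. By Bertrand's postulate, there are distinct primes $q_i$ with $m<q_i\le2^km$, one for each $i\in F$. Fix surjections
\[
(e_i,w_i):\ \mathbb{Z}/q_i\mathbb{Z}\ \longrightarrow\ \{0,1\}\times A_i^T .
\]
Through its residue modulo $q_i$, an integer $n$ thus encodes a bit $e_i(n)$ and a word $w_i(n)$ of actions. We number the letters of a word from $0$.

A number $p$ is \emph{admissible} if it is a multiple of $|V|!$ and $p\ge2(T+|V|+3)$. Time is divided into \emph{periods} of an admissible length $p$, whose steps are called \emph{phases} $0,\dots,p-1$. We will choose $p$ last.

\paragraph{Routes.}
A \emph{route from $u\in U$} is a sequence $x=x_0\dots x_{h-1}$ of indices with $0\le h\le T$, such that $x_0=\first(u)$ if $h>0$, and $x_{r+1}\in C(x_r)$ for $r<h-1$. There are finitely many routes. We order them lexicographically, with a proper prefix preceding its extensions, so the empty route is least. The \emph{complete route} from $u$ is $\first(u),\first(u)+1,\dots,T-1$.

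\paragraph{Messages and periods.}
A follower uses the messages $0$, $1$ and \msg{tick}. The leader uses triples
\[
(d,\beta,\sigma)\in D\times\{0,1\}^F\times\{\msg{idle},\msg{inc},\msg{ask},\msg{go},\msg{reset}\}.
\]
There are at most $5\cdot2^{k-1}|D|\le3|D|^2$ of these. We say that the leader \emph{announces} $d$ and $\beta$ and gives the \emph{signal} $\sigma$. The announcement describes the step in which it is made, so the followers see it only after they have acted.

In a \emph{quiet step} at state $u$, the decision is $\dft(u)$, every follower sends $0$, and the leader sends $(\dft(u),\vec0,\msg{idle})$. A \emph{closing step} is the same, except that every follower sends \msg{tick}. There are three kinds of period.
\begin{enumerate}
\item A \emph{rest period} consists of $p-1$ quiet steps and a closing step.
\item A \emph{count period} is a rest period in which the signal of phase $0$ is changed to \msg{inc}.
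\item A \emph{play period} $\Play(\beta,x)$ is given by $\beta\in\{0,1\}^F$ and a route $x_0\dots x_{h-1}$ from the state reached after two default moves. It differs from a rest period as follows. The signal is \msg{ask} in phase $0$, \msg{go} in phases $1,\dots,h$, and \msg{reset} in phase $T+2$. In phase $1$, each follower $i$ sends $\beta_i$ and the leader announces $\beta$. In phase $r+2$, for $0\le r<h$, the decision is $d_{x_r}$ and the leader announces it.
\end{enumerate}
In every period, phases $T+3,\dots,p-2$ are quiet and phase $p-1$ is closing.

The map $f(u)=\tau(u,\dft(u))$ on $U$ satisfies $f^a=f^{a'}$ whenever $a,a'\ge|V|$ and $a\equiv a'\pmod{|V|!}$. Consequently, the system state after a given sequence of periods does not depend on $p$. Likewise, the state after $n\ge1$ further count periods does not depend on $n$.

\paragraph{Rounds and scripts.}
A \emph{round} $(n,x)$ consists of $n\ge M$ count periods followed by $\Play(\beta,x)$, where $\beta_i=e_i(n)$. We require that $d_{x_0}[i]\cdots d_{x_{h-1}}[i]$ be a prefix of $w_i(n)$ for every follower $i$. A \emph{script} is a finite sequence of rounds, played from $v_0$. By the preceding paragraph, the set of scripts does not depend on $p$, and the routes of all rounds that can follow a given script start from the same state. By the Chinese remainder theorem, every route from that state occurs in some such round. The empty route can be combined with every $n\ge M$.

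The \emph{intended play} of a script consists of its periods, followed by rest periods forever. Give each default move at $u$ outside a route the index $\first(u)$. By (R2), the intended play is then described by a sequence of indices as in (R1). It stays in $U$, and it is a $W$-play if the script contains a complete route.

\paragraph{The transducers.}
Fix a script and an admissible $p$. Every transducer tracks the system state and starts in \emph{normal mode}.

In normal mode, follower $i$ stores the phase, the previous signal (initially \msg{idle}), and a counter $z$ modulo $q_i$ (initially $0$). The counter is incremented on \msg{inc} and cleared on \msg{reset}. If the previous signal was \msg{go} and the phase is $r+2$ with $0\le r<T$, then the follower plays letter $r$ of $w_i(z)$. Otherwise it plays its part of the default move. It sends \msg{tick} in phase $p-1$. In the other phases it sends $e_i(z)$ if the previous signal was \msg{ask}, and $0$ if not.

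In normal mode, the leader stores the number of completed periods, capped at the number $\Lambda$ of periods in the script, and the phase, capped at $T+3$. It begins a new period when all followers tick. Its output is the same in quiet and closing steps, so this information suffices to produce its part of the intended play.

A step is \emph{orderly} if the decision is the announced one, and the followers' messages either equal the announced vector or are all \msg{tick}. Every transducer leaves normal mode after the first step that is not orderly. If the action of a loser $j$ differed from the announced one, it punishes $j$ forever. Otherwise it enters \emph{fallback mode}. There it plays default moves until the action of some loser $j$ differs from the default, and from then on it punishes $j$. Messages outside normal mode are constant. Cases that arise only when a winner deviates, or when several agents deviate, are defined arbitrarily.

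The primary play of this profile is the intended play. Follower $i$ has at most
\[
5|V|pq_i+(k+1)|V|\le Kmp
\]
states. The leader has at most $(\Lambda+1)(T+4)|V|+(k+1)|V|$ states, a bound that does not depend on $p$.

\subsection{Correctness of the Explicit Profile}\label{pf:correct}

It remains to find one script that defeats all small deviations for all admissible $p$.

Let $\rho$ be a transducer for a loser $j$, and feed it a sequence of periods starting at $v_0$. We say that $\rho$ \emph{departs} at the first step at which its action or message differs from the one prescribed for $j$. It \emph{strikes} if the move prescribed at that step tempts $j$, and it is \emph{caught} if it departs without striking. If it does not depart, it \emph{survives}.

\begin{lem}\label{lem:caught}
If $\rho$ does not strike on the intended play of a script, then $\rho$ is not a profitable deviation from the corresponding profile.
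\end{lem}
\begin{proof}
Until $\rho$ departs, the actual play is the intended one and stays in $U\subseteq\Safe_j$. Suppose that $\rho$ is caught. If its action is wrong, then the next state is in $\Safe_j$ and the others punish $j$.

If only its message is wrong, then the step is still not orderly, because there is a second follower. Indeed, in a closing step that follower ticks and $j$ does not. In any other step that follower does not tick, and the message of $j$ differs from the announced bit. The others therefore enter fallback mode at a state of $U$. Default moves stay in $U$ and do not tempt $j$. Hence the first wrong action of $j$, if there is one, leads into $\Safe_j$ and is punished.
\end{proof}

A \emph{candidate} is a triple $(j,\rho,p)$ in which $j$ is a loser, $p$ is admissible, and $\rho$ is a transducer for $j$ with at most $2cKmp$ states. A \emph{configuration} is a pair of a state of $\rho$ and a system state in $U$. The next lemma shows that the clock uses up the factor $p$.

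\begin{lem}\label{lem:clock}
For a candidate, let $Y$ be the set of configurations reached at the ends of the finite sequences of periods that it survives, including the empty sequence. Then $|Y|\le M$.
\end{lem}
\begin{proof}
Define the \emph{delay} of a configuration to be the least $a\ge0$ such that, after reading $a$ quiet steps from that configuration, $\rho$ outputs the message \msg{tick}. The delay is $\infty$ if there is no such $a$. Let $T+3\le\varphi\le p-1$. In any period that $\rho$ survives, its configuration at the start of phase $\varphi$ has delay exactly $p-1-\varphi$.

There are $p-T-3\ge p/2$ values of $\varphi$ and at most $2cKmp|V|$ configurations. So we can fix a value of $\varphi$ for which at most $4cK|V|m=M-1$ configurations have delay $p-1-\varphi$. From phase $\varphi$ on, every period consists of quiet steps and a closing step. The configuration at its end is thus a function of the configuration at phase $\varphi$. Hence $Y$ has at most $M-1$ elements other than the initial configuration.
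\end{proof}

The \emph{type} of a candidate is the function that tells, for each script, whether the candidate survives it, is caught in it, or strikes in it. The descriptions of periods form a finite alphabet that does not depend on $p$. By Lemma~\ref{lem:clock}, each type is computed by a deterministic automaton over this alphabet with at most $M+2$ states, namely those of $Y$ and two sinks. Therefore \emph{there are only finitely many types}, although there are infinitely many candidates.

\begin{lem}\label{lem:decoy}
Suppose that a candidate $(j,\rho,p)$ survives a script $R$ and strikes when the round $(n,x)$ is appended to $R$. Then there is a round $(n',x')$ with $x'<x$ such that the candidate departs when $(n',x')$ is appended to $R$.
\end{lem}
\begin{proof}
Default moves tempt no loser. The strike therefore occurs in phase $r+2$ of the play period, for some position $r\ge1$ of $x$ such that the move $x_r$ tempts $j$.

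Let $y_a$ be the configuration after $R$ and $a$ count periods. The candidate survives $n\ge M$ count periods, so by Lemma~\ref{lem:clock} two of $y_0,\dots,y_M$ are equal. It follows that the candidate survives any number of count periods after $R$, and that there is $\lambda$ with $1\le\lambda\le M$ such that
\begin{equation}\label{eq:period}
y_{n'}=y_n\qquad\text{whenever } n'\ge M \text{ and } n'\equiv n\pmod\lambda .
\end{equation}

\emph{Case 1: $q_j$ does not divide $\lambda$.} By the Chinese remainder theorem, there is $n'\ge M$ with $n'\equiv n\pmod\lambda$ and $e_j(n')\ne e_j(n)$. Let $x'$ be the empty route. By~\eqref{eq:period}, the play periods of $(n,x)$ and $(n',x')$ start in the same configuration, and they agree in phase $0$. So $\rho$ sends the same message in phase $1$ of both. In the first round this message is correct, so it is $e_j(n)$. In the second round it is wrong, and $\rho$ departs.

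\emph{Case 2: $q_j$ divides $\lambda$.} For each other follower $i$ we have $q_iq_j>m^2>\lambda$, so $q_i$ does not divide $\lambda$. Thus $\lambda$ and the primes $q_i$ with $i\ne j$ are pairwise coprime. Let $z=\decoy_j(x_r)$ and $x'=x_0\dots x_{r-1}z$. By (R3), $x'$ is a route. Since $x_r$ tempts $j$ and $z$ does not, we have $z<x_r$, and so $x'<x$.

By the Chinese remainder theorem, choose $n'\ge M$ with $n'\equiv n\pmod\lambda$ such that, for each follower $i\ne j$, we have $e_i(n')=e_i(n)$, and $w_i(n')$ is $w_i(n)$ with letter $r$ replaced by $d_z[i]$. Since $q_j$ divides $\lambda$, we also have $e_j(n')=e_j(n)$ and $w_j(n')=w_j(n)$. Letter $r$ of the latter word is $d_{x_r}[j]=d_z[j]$. Hence $(n',x')$ is a round.

By~\eqref{eq:period}, the two play periods start in the same configuration. They agree on all actions and messages in phases $0,\dots,r+1$. In phase $r+2$, both prescribe the action $d_{x_r}[j]$ and the message $0$ for $j$. As $\rho$ departs in this phase of the first, it does so in the second as well.
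\end{proof}

Call a script \emph{secure} if no candidate strikes in it.

\begin{lem}\label{lem:script}
Some secure script contains a complete route.
\end{lem}
\begin{proof}
The empty script is secure. Among the secure scripts, choose one, $R$, that is survived by the fewest types. We claim that every candidate that survives $R$ also survives any one further round.

Suppose not. Among the rounds that can follow $R$ and in which some survivor of $R$ departs, choose one with the least route. By Lemma~\ref{lem:decoy} and this choice, no survivor of $R$ strikes in it. All other candidates have already been caught. Appending this round to $R$ therefore gives a secure script that is survived by fewer types, a contradiction.

By the claim, $R$ remains secure when we append a round with the complete route.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the script of Lemma~\ref{lem:script}. Given $s$, let $p$ be the largest multiple of $|V|!$ with $Kmp\le s$. For all large $s$, the number $p$ is admissible, $s\le2Kmp$, and the leader has at most $s$ states. Each follower has at most $Kmp\le s$ states. The script contains a complete route, so the winning set is $W$.

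A transducer for a loser with at most $cs\le2cKmp$ states gives a candidate. It does not strike during the script, which is secure. It cannot strike afterwards, since rest periods contain only default moves. By Lemma~\ref{lem:caught}, it is not profitable.
\end{proof}

\subsection{Correctness of the Fixed-Point Computation}\label{pf:fix}

Finally, we justify the algorithm of Section~\ref{sec:alg}.

\begin{again}{Lemma~\ref{lem:fix}}
A system has a rehearsed $W$-play iff it has a $W$-play all of whose moves belong to $E$.
\end{again}
\begin{proof}
($\rightarrow$) We show by induction on $t$ that move $t$ of a rehearsed $W$-play belongs to $E_{t+1}$. Its state is in no loser's goal. If it tempts a loser $j$, then some $t'<t$ satisfies $v_{t'}=v_t$ and $d_{t'}[j]=d_t[j]$. Moves $t',\dots,t-1$ form a closed path in $E_t$, so move $t'$ lies on a cycle of $E_t$, as required.

($\leftarrow$) Call a finite path \emph{rehearsed} if no step that is new for a loser within that path tempts that loser. This property is preserved under concatenation. We show by induction on $r$ that for each $(v,d)\in E_r$, there is a rehearsed path in $E_r$ that starts at $v$ and ends with the move $(v,d)$.

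There is nothing to prove for $r=0$. Let $(v,d)\in E_{r+1}$. For each loser $j$ that it tempts, take a cycle of $E_r$ that starts with a move $(v,d')$ with $d'[j]=d[j]$. Replace each move of this cycle by the path given by the induction hypothesis. The result is a rehearsed closed path at $v$ that contains $(v,d')$. Concatenate these closed paths and append $(v,d)$. The last step is not new for any loser that it tempts, which completes the induction.

Now take a $W$-play in $E$ and replace each of its moves by such a path. The resulting play visits every state of the original play. It uses only moves of $E$, so it avoids the goals of the losers. It is therefore a rehearsed $W$-play.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Tables and circuits define the same strategies, but they can support different outcomes when size carries a common vanishing price. Circuits give the Nash outcomes, in which no loser is ever tempted. With at least three agents and enough public messages, tables give the mediated outcomes, in which no loser is tempted the first time that it takes a given action in a given state.

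Two questions about explicit transducers remain open. The first concerns systems with three or more agents and no talk. There we have shown only that the limit-realizable sets lie between the Nash and the mediated ones, and we do not know whether limit realizability is decidable. The second is quantitative. Our script eliminates types of deviators one at a time, so the proof gives no useful bound on the size needed for a given margin. Lemma~\ref{lem:product} shows that a finite margin is at most $|V|\|\pi\|^{k-2}$. It would be interesting to know whether, under the hypotheses of Theorem~\ref{thm:lower}, the margin can always be made to grow as a positive power of $\|\pi\|$.

\end{document}
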